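# WHEN CAN ROBUST AGGREGATION BE SKETCHED? A TIGHT ANSWER FOR EVERY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can speed up Byzantine-robust aggregation by computing reliability weights from a linear sketch of the uploads and applying those weights to the originals. Existing guarantees for this wrapper are Euclidean, although many optimizers need the error controlled in another norm. We determine the price of a constant-size sketch in every norm. Let $\lambda$ be the least distortion of a linear embedding of the norm into $\ell_{1/2}$, and let $b\le1/3$ be the Byzantine fraction. Relative to the honest variance, the optimal mean squared error is $\Theta(b)$ without a sketch and $\Theta(b\lambda+b^2\lambda^2)$ with any fixed number $k\ge13$ of rows. Hence a wrapper whose size and error are independent of the model dimension exists exactly when $\lambda$ stays bounded. With $k$ rows, $\lambda$ can at best be replaced by $\lambda/k$, and we construct norms that attain this up to one logarithm. The proof also extends the sketching-to-embedding theorem of Andoni, Krauthgamer and Razenshteyn to adaptive real-valued measurements, with no dependence on dimension. Our construction shows that their trade-off is optimal up to logarithms.

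## 1 INTRODUCTION

In Federated Learning (FL), a server combines gradients from $M$ clients, some of which may be Byzantine. Rules such as Krum (Blanchard et al., 2017) limit the damage by comparing distances between uploads, which is costly when the dimension $p$ is large. Projected Dimensionality Reduction (PDR; Anonymous, 2027) makes these comparisons on a random projection and averages the original vectors with the resulting weights. Its sketch size does not depend on $p$. Its analysis, however, uses Euclidean subspace embeddings, and the relevant norm is often a different one. Sign descent needs an accurate gradient in $\ell_1$, and spectral descent needs one in the nuclear norm (see Bernstein & Newhouse, 2024). Protection of every coordinate (El-Mhamdi et al., 2018) is an $\ell_\infty$ requirement. We ask for which norms any such wrapper exists, and how much robustness it must give up.

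Other work on random projections for robust learning also uses Euclidean geometry (Lee et al., 2025; Shestakov et al., 2026; Zuo et al., 2026). Robust estimators in general normed and metric spaces use exact distances (Minsker, 2015; Hsu & Sabato, 2016). The closest result is due to Andoni, Krauthgamer & Razenshteyn (2018), henceforth AKR. They prove that a norm with an $s$-bit, $D$-approximate distance sketch embeds linearly into $\ell_{1-\varepsilon}$ with distortion $\mathcal O(sD/\varepsilon)$. This does not settle our question. A wrapper receives real numbers, and the usual conversion to bits costs a factor $\log p$, so it cannot decide independence of $p$. A wrapper also need not estimate any distance, since it can hedge by spreading its weights. Lower bounds for real-valued sketches are known for particular norms (Andoni et al., 2013; Li et al., 2014), with a hard distribution designed for each.

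We give one construction of hard instances that works for all norms. Honest uploads are Gaussian, with a covariance generated by a Poisson process. A robust wrapper must notice every long vector hidden in this noise, while $k$ rows can notice only about $k$ of the points that generate it. Together these facts produce an embedding.

The paper has three results:

- **The optimal error in every norm.** With a constant number of rows it is $\Theta(b\lambda+b^2\lambda^2)$, uniformly in the norm, $p$, $M$ and $b$ (Theorem 3.2). This characterizes the norms that admit a dimension-free wrapper (Corollary 3.3).
- **Real-valued sketches imply embeddings.** If $k$ adaptive linear measurements approximate a norm within a factor $D$, then $\lambda=\mathcal O(kD)$ (Theorem 3.5).
- **The dependence on $k$ is optimal.** The $\ell_q$ norms suggest that $k$ rows should gain only about $\sqrt k$. We construct norms in which they gain $k/\log p$ (Theorem 3.6).

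## 2 METHODOLOGY

This section defines the class of wrappers and gives the one that attains our bound. We fix a normed space $X=(\mathbb R^p,\|\cdot\|)$ and write $\|\cdot\|_2$ for the Euclidean norm. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise. We abbreviate
$$\Phi(t)\triangleq t+t^2 .$$

### 2.1 PROBLEM SETUP

**Uploads and attacks:** The clients have equal data weights and upload $g_1,\dots,g_M\in X$. At most $B$ are Byzantine, where $1\le B\le M/3$, and $b\triangleq B/M$. For an honest set $\mathcal H$ with $|\mathcal H|\ge M-B$, put
$$\bar g=\frac1{|\mathcal H|}\sum_{m\in\mathcal H}g_m,\qquad V=\frac1{|\mathcal H|}\sum_{m\in\mathcal H}\|g_m-\bar g\|^2 .$$
As in PDR, the server's randomness is independent of the uploads.

**Robustness:** We use the criterion of Allouah et al. (2023), in expectation over that randomness.

**Definition 2.1.** An aggregator with output $\hat g$ is *$\kappa$-robust* if $\mathbb E\|\hat g-\bar g\|^2\le\kappa V$ for all uploads and all such $\mathcal H$.

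PDR uses $(b,c)$-robustness (Karimireddy et al., 2022), whose right-hand side is $cb\,\nu^2$ with $\nu^2=\max_{i,j\in\mathcal H}\mathbb E\|g_i-g_j\|^2$. The two notions agree up to a constant. Since $\mathbb EV\le\nu^2$, a $\kappa$-robust rule is $(b,\kappa/b)$-robust. Conversely, randomly relabeling fixed uploads gives $\nu^2\le4V$, so a $(b,c)$-robust rule yields a $4cb$-robust one.

**Definition 2.2 (Wrapper).** A *$k$-row wrapper* uses a random seed to choose $P\in\mathbb R^{k\times p}$. From the seed and $Pg_1,\dots,Pg_M$ it computes real weights with $\sum_m\alpha_m=1$, and it outputs $\hat g=\sum_m\alpha_mg_m$. In an *adaptive* wrapper, each row may also depend on the values of the earlier rows on all uploads. We write $\kappa_k(X)$ for the infimum of $\kappa$ over non-adaptive $k$-row wrappers, at the given $M$ and $B$.

All choices are arbitrary measurable functions. Precision and computation are unlimited, and weights may be negative.

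**Definition 2.3 (Distortion).** $\lambda(X)$ is the infimum of $C$ for which there are linear functionals $\xi_1,\dots,\xi_N$ with
$$\|x\|\le\Big(\sum_{l=1}^N|\xi_l(x)|^{1/2}\Big)^2\le C\|x\|\qquad\text{for all }x\in X. \tag{1}$$

### 2.2 ALGORITHM

The algorithm needs only moment bounds on individual distances.

**Definition 2.4.** A *$k$-row $D$-estimator* consists of a random $P\in\mathbb R^{k\times p}$ and an estimate $\hat N(x)\ge0$ computed from $P$ and $Px$, such that $\hat N(0)=0$ and, for $x\ne0$,
$$\mathbb E\hat N(x)^4\le\|x\|^4,\qquad \mathbb E\hat N(x)^{-4}\le(D/\|x\|)^4 .$$

The next lemma is the stable sketch of Indyk (2006), with a suitable order statistic.

**Lemma 2.5.** *Every $X$ has a 13-row $D$-estimator with $D=\mathcal O(\lambda(X))$.*

*Proof.* Take (1) with $C\le2\lambda(X)$. Let each row be $\sum_l\theta_l\xi_l$, with fresh independent symmetric $\frac12$-stable variables $\theta_l$. Its value at $x$ is distributed as $\theta_1$ times the middle term of (1). The law of $\theta_1$ has a bounded density and tail $\mathcal O(t^{-1/2})$.

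Let $W$ be the fifth smallest of 13 independent copies of $|\theta_1|$. Then $\Pr[W>t]=\mathcal O(t^{-9/2})$ and $\Pr[W<1/t]=\mathcal O(t^{-5})$, so $\mathbb EW^4$ and $\mathbb EW^{-4}$ are finite. Output the fifth smallest absolute entry of $Px$, divided by $C(\mathbb EW^4)^{1/4}$. □

Algorithm 1 is a variant of Multi-Krum that uses the median-distance score of Hsu & Sabato (2016). It discards about $DB$ clients. The extra discards are what make the error linear in $D$ when $b$ is small.

**Algorithm 1: Sketched trimming**

**Input:** uploads $g_1,\dots,g_M$, the bound $B$, and a $D$-estimator.

1. Draw $P$ and form $Pg_1,\dots,Pg_M$.
2. For each $i$, let $\tau_i$ be a median of $\hat N(g_i-g_j)$ over $j=1,\dots,M$.
3. Discard the $J=\min\{2\lceil D\rceil B,\lceil M/2\rceil\}$ clients with the largest $\tau_i$.

**Output:** the average of the remaining original uploads.

**Remark 2.6 (Scope).** Our lower bounds cover every choice of shared projection and every rule run on it. They do not cover servers that compute norms of full uploads, or that inspect a reconstructed vector and then revise the weights.

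## 3 THEORETICAL RESULTS

We first determine the optimal error, then study the number of rows, and finally derive running time and convergence.

### 3.1 ERROR ANALYSIS

**Lemma 3.1.** *With a $D$-estimator, Algorithm 1 is $\mathcal O(\Phi(bD))$-robust. Every $\kappa$-robust aggregator, sketched or not, has $\kappa\ge b$.*

*Proof.* See Appendix A. □

Exact distances give $D=1$. The unsketched optimum is therefore $\Theta(b)$ in every norm.

**Theorem 3.2 (Main result).** *For every $X$, every $1\le B\le M/3$ and every $k\ge1$,*
$$\kappa_k(X)=\Omega\Big(b+\Phi\Big(\frac{b\,\lambda(X)}{k}\Big)\Big),\qquad \kappa_{13}(X)=\mathcal O\big(\Phi(b\,\lambda(X))\big). \tag{2}$$
*In particular, for each fixed $k\ge13$, with constants depending only on $k$,*
$$\kappa_k(X)=\Theta\big(b\,\lambda(X)+b^2\lambda(X)^2\big).$$
*For adaptive wrappers, the lower bound holds with $k$ replaced by $k/\sqrt b$.*

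*Proof.* Lemmas 2.5 and 3.1 give the upper bound. The lower bound is proved in Appendices B and C. □

**Corollary 3.3.** *For a family of finite-dimensional normed spaces, the following are equivalent.*

1. *For some pair $(M,B)$, there are finite $k$ and $\kappa$ such that every member has a $\kappa$-robust adaptive $k$-row wrapper.*
2. *The distortion $\lambda$ is bounded on the family.*
3. *For some $c$, every member has a $cb$-robust non-adaptive 13-row wrapper for every $(M,B)$.*

*Proof.* The lower bound shows that 1 implies 2, and the upper bound that 2 implies 3. Statement 3 contains statement 1. □

**Remark 3.4.** Theorem 3.2 has two consequences for wrapper design:

- **Effective attack size:** As long as $b\lambda\le1$, a constant-size sketch has the same effect on the error as multiplying the number of attackers by $\lambda$. Beyond that point the error grows quadratically.
- **No help from larger sketches of fixed size:** PDR lets $k$ grow with $M$. Neither this freedom nor adaptivity enlarges the class of norms that admit a dimension-free guarantee.

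### 3.2 SKETCH SIZE ANALYSIS

The lower-bound argument also applies to norm estimation itself.

**Theorem 3.5.** *Let $D>1$. Suppose a randomized algorithm makes $k$ adaptive real linear measurements of $x\in X$. Suppose it accepts with probability at least $2/3$ whenever $\|x\|\le1$, and at most $1/3$ whenever $\|x\|\ge D$. Then $\lambda(X)=\mathcal O(kD)$.*

*Proof.* See Appendix C. □

Every $k$-dimensional space has $\lambda\le\sqrt k$, so one might expect $\sqrt k$ in place of $k$ in Theorems 3.2 and 3.5. That strengthening is false.

**Theorem 3.6.** *For all integers $p\ge2$ and $1\le r\le\sqrt p$, there is a norm on $\mathbb R^p$ with $\sqrt p/6\le\lambda(X)\le\sqrt p$ that has an $\mathcal O(\lambda(X)/r)$-estimator with $k=\mathcal O(r\log p)$ rows. Consequently,*
$$\kappa_k(X)=\mathcal O\big(\Phi(b\,\lambda(X)/r)\big).$$
*The same norm has an $\mathcal O(\lambda(X)/r)$-approximate distance sketch of $\mathcal O(r\log^2p)$ bits.*

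*Proof.* See Appendix D. □

Thus (2) and Theorem 3.5 are optimal up to a factor $\log p$ in $k$. The AKR bound is optimal up to $\log^2p$ for fixed $\varepsilon$. The decoder in Theorem 3.6 uses exhaustive search, so the theorem concerns sketch size only.

### 3.3 TIME COMPLEXITY AND CONVERGENCE ANALYSIS

Given its 13 rows, Algorithm 1 takes $\mathcal O(Mp+M^2)$ operations. The rows can be prepared in advance and kept secret. For $\ell_q$ with $1\le q\le2$, independent $q$-stable entries satisfy the tail bounds in Lemma 2.5, so drawing the rows costs $\mathcal O(p)$.

For training, let $F$ be the average of the honest losses $F_m$, and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|$. Normalized steepest descent sets $w^{t+1}=w^t-\eta d^t$, where $\|d^t\|_*\le1$ and $\langle\hat g^t,d^t\rangle=\|\hat g^t\|$.

**Corollary 3.7.** *Let $F\ge F^\star$ be $L$-smooth with respect to $\|\cdot\|_*$. Suppose honest clients upload $\nabla F_m(w^t)$ and that $V\le G^2$ in every round. With Algorithm 1 and 13 fresh rows per round,*
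$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|\le\frac{F(w^0)-F^\star}{\eta T}+\frac{L\eta}2+\mathcal O\Big(G\sqrt{\Phi(b\,\lambda(X))}\Big).$$

*Proof.* We have $\langle\nabla F(w^t),d^t\rangle\ge\|\nabla F(w^t)\|-2\|\hat g^t-\nabla F(w^t)\|$. Insert this in $F(w^{t+1})\le F(w^t)-\eta\langle\nabla F(w^t),d^t\rangle+L\eta^2/2$, apply Lemma 3.1, and sum over $t$. □

## 4 EXAMPLES

Table 1 evaluates Theorem 3.2 for common norms. The distortions are classical (see Pisier, 1978, for the nuclear norm), and Appendix E verifies them.

**Table 1:** Optimal error with 13 rows. Without a sketch it is $\Theta(b)$ in every case.

| Norm | $\lambda(X)$ | $\kappa_{13}(X)$ |
|---|---|---|
| $\ell_q$, $1\le q\le2$ | $1$ | $\Theta(b)$ |
| $\ell_q$, $2<q<\infty$ | $\Theta(p^{1/2-1/q})$ | $\Theta(bp^{1/2-1/q}+b^2p^{1-2/q})$ |
| $\ell_\infty$ | $\Theta(\sqrt p)$ | $\Theta(b\sqrt p+b^2p)$ |
| Spectral or nuclear, $d\times d$ | $\Theta(\sqrt d)$ | $\Theta(b\sqrt d+b^2d)$ |

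**Sign and spectral descent differ.** The $\ell_1$ error needed for sign descent survives sketching with a constant loss. The nuclear-norm error needed for spectral descent does not survive any sketch whose size is independent of the layer width.

**Coordinate-wise protection cannot be wrapped.** PDR excludes coordinate-wise rules from its scope. No other weighting rule can recover their guarantee: $\kappa=\mathcal O(b)$ in $\ell_\infty$ requires $k=\Omega(p/\log p)$, even with adaptive rows (Appendix E).

## 5 CONCLUSION

One geometric parameter determines the optimal error of a constant-size sketching wrapper in every norm. It also determines whether any wrapper independent of the model dimension exists. For growing $k$, our bound is optimal up to a logarithm among bounds stated in terms of that parameter. It does not give the exact dependence on $k$ for each individual norm, and we leave that question open, in particular for the nuclear norm.

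## A PROOF OF LEMMA 3.1

Write $r_i=\|g_i-\bar g\|$ and $a=J/M$. Cauchy–Schwarz gives $D\ge1$. Hence $J\ge3B/2$, $M-J\ge M/3$, and
$$\min\{2bD,\tfrac12\}\le a\le4bD. \tag{3}$$

**Scores.** By Markov's inequality, $\mathcal H_0=\{j\in\mathcal H:r_j^2\le8V\}$ has at least $\frac78\cdot\frac23M=\frac7{12}M$ elements. For each $i$, at least $M/12$ indices $j\in\mathcal H_0$ therefore satisfy $\hat N(g_i-g_j)\ge\tau_i$, and at least $M/12$ satisfy $\hat N(g_i-g_j)\le\tau_i$. For either sign,
$$\tau_i^{\pm4}\le\frac{12}M\sum_{j\in\mathcal H_0}\hat N(g_i-g_j)^{\pm4}.$$
Taking expectations,
$$\mathbb E\tau_i^4\le12(r_i+3\sqrt V)^4,\qquad \mathbb E(r_i/\tau_i)^4\le12(2D)^4\ \text{ if }r_i>6\sqrt V. \tag{4}$$

**Threshold.** Let $\tau_*$ be the largest retained score. At least $J-B\ge J/3$ discarded clients are honest. At most $J/6$ honest clients lie outside $\mathcal H_1=\{i\in\mathcal H:r_i^2\le6V/a\}$. So at least $J/6$ members of $\mathcal H_1$ have $\tau_i\ge\tau_*$. Since $\sum_{\mathcal H_1}r_i^4\le6MV^2/a$, (4) gives
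$$\mathbb E\tau_*^4\le\frac6J\sum_{i\in\mathcal H_1}\mathbb E\tau_i^4=\mathcal O(V^2/a^2). \tag{5}$$

**Error.** The honest deviations $g_i-\bar g$ sum to zero, so
$$(M-J)\|\hat g-\bar g\|\le\sum_{i\in\mathcal H\text{ discarded}}r_i+\sum_{i\notin\mathcal H}r_i\,\mathbf 1[\tau_i\le\tau_*].$$
The first sum is at most $\sqrt{J\cdot MV}=M\sqrt{aV}$. A term of the second sum with $r_i>6\sqrt V$ is at most $(r_i/\tau_i)\tau_*$. By (4), (5) and Cauchy–Schwarz, its root mean square is $\mathcal O(D\sqrt{V/a})$. The other terms satisfy this bound trivially. There are at most $B$ terms, so Minkowski's inequality and (3) give
$$\mathbb E\|\hat g-\bar g\|^2=\mathcal O(a+b^2D^2/a)\,V=\mathcal O(\Phi(bD))\,V.$$

**The bound $\kappa\ge b$.** This argument is from Allouah et al. (2023). Let $B$ clients upload a unit vector $u$, and let the rest upload $0$. Taking the zeros as $\mathcal H$ forces $\hat g=0$ almost surely. Now let $\mathcal H$ omit $B$ zeros instead, and put $q=B/(M-B)$. Then $\bar g=qu$ and $V=q(1-q)$, so $\kappa\ge q/(1-q)\ge b$. □

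## B FROM MEASUREMENTS TO EMBEDDINGS

Let $Y$ be a finite-dimensional normed space with fixed coordinates. A *procedure* applies the same $k$ rows to each of $z_1,\dots,z_n\in Y$, adaptively or not. We may assume that $k\le\dim Y$ and that the rows are linearly independent, because a dependent row can be replaced without losing information. Let $P_j$ contain the first $j$ rows, and let $P=P_k$.

For a positive definite $\Sigma$, define
$$\sigma(\Sigma)=\big(\mathbb E_{z\sim\mathcal N(0,\Sigma)}\|z\|^2\big)^{1/2},\qquad s_j(v)=(P_jv)^\top(P_j\Sigma P_j^\top)^{-1}P_jv,$$
with $s_0=0$ and $s=s_k$. The value $s_j(v)$ is the maximum of $\xi(v)^2/(\xi\Sigma\xi^\top)$ over nonzero $\xi$ in the row span of $P_j$. It is therefore nondecreasing in $j$ and at most $v^\top\Sigma^{-1}v$.

Call a random positive definite $\Sigma$ *admissible* if $\mathbb E\sigma(\Sigma)\le2$. The *null experiment* draws $\Sigma$, draws $z_1,\dots,z_n$ independently from $\mathcal N(0,\Sigma)$, and runs the procedure with an independent seed. In this appendix and the next, unmarked probabilities and expectations refer to this experiment.

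**Lemma B.1.** *Fix $\Sigma$ and the seed, and take likelihood ratios against the null experiment.*

*(a) Give $z_i$ mean $y$. The likelihood ratio $\Lambda_{i,y}$ of the answers satisfies $\Lambda_{i,y}\Lambda_{i,-y}=e^{-s(y)}$. Given the answers, the law of $(z_1,\dots,z_n)$ is its null conditional law with $z_i$ translated by $y-Qy$, where*
$$Q=\Sigma P^\top(P\Sigma P^\top)^{-1}P,\qquad\|Qy\|\le\sigma(\Sigma)\sqrt{s(y)}.$$

*(b) Instead give all $n$ vectors covariance $\Sigma+vv^\top$. The likelihood ratio of the answers to the first $j$ rows is at least $(1+s_j(v))^{-n/2}$.*

*Proof.* Each row is determined by the earlier answers. By induction on $j$, the density of the answers and the conditional law of the vectors are given by the usual Gaussian formulas, evaluated at the realized $P_j$.

In (a), these formulas give
$$\Lambda_{i,y}=\exp\big((Py)^\top(P\Sigma P^\top)^{-1}Pz_i-s(y)/2\big).$$
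They also shift the conditional mean of $z_i$ by $y-Qy$ and leave the conditional covariance unchanged. We have $(Qy)^\top\Sigma^{-1}Qy=s(y)$, and every functional $\xi$ of norm one has $\xi\Sigma\xi^\top\le\sigma(\Sigma)^2$. Cauchy–Schwarz now bounds $\xi(Qy)$ as claimed.

In (b), the determinant of $P_j\Sigma P_j^\top$ is multiplied by $1+s_j(v)$, and its inverse decreases in the semidefinite order. □

Let $\mathcal K$ be the uniform closure of the finite sums $\sum_l|\xi_l|^{1/2}$, viewed as functions on the unit sphere of $Y$. It is a closed convex cone, so it contains the mean of any integrable random element of itself. Every strictly positive $h\in\mathcal K$ gives
$$\lambda(Y)\le(\max h/\min h)^2. \tag{6}$$
If $s$ is a positive semidefinite quadratic form, then $s^{1/4}\in\mathcal K$. Indeed, $s^{1/4}$ is a constant multiple of $\mathbb E_\xi|\xi|^{1/2}$ for a centered Gaussian functional $\xi$ with variance form $s$.

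**Lemma B.2.** *Suppose that, for every admissible $\Sigma$, the procedure satisfies $\mathbb Es(y)^{1/4}\ge\gamma>0$ for all unit $y\in Y$. Then $\lambda(Y)\le16k/\gamma^2$ if it is non-adaptive, and $\lambda(Y)\le16k\sqrt n/\gamma^2$ if it is adaptive.*

*Proof.* Put $\theta=1$ in the first case and $\theta=1/n$ in the second. Let $A=4k/\theta$. Fix any probability measure $\pi$ on the unit sphere.

**The covariance.** Let $\mu$ be the image under $(t,x)\mapsto tx$ of
$$\tfrac12A^{1/2}t^{-3/2}\,\mathbf 1[0<t<1/A]\,dt\ \pi(dx).$$
Then $\int\|v\|\,d\mu=1$. Let $\Pi$ be a Poisson process with intensity $\mu$. Fix a positive definite $\Sigma_0$ with $\sigma(\Sigma_0)\le1$, and set
$$\Sigma=\Sigma_0+\sum_{v\in\Pi}vv^\top.$$
Since $\mathbb E\sum_\Pi\|v\|=1$, the sum converges almost surely. Minkowski's inequality gives $\sigma(\Sigma)\le1+\sum_\Pi\|v\|$, so $\Sigma$ is admissible.

**Adding one point.** This step is a Poisson form of the leave-one-out leverage argument of Cohen et al. (2015). For every realized $P$,
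$$\sum_{v\in\Pi}s(v)\le\operatorname{tr}\big((P\Sigma P^\top)^{-1}P\Sigma P^\top\big)=k.$$
The Mecke equation (Last & Penrose, 2017, Theorem 4.1) states that, for measurable $f\ge0$,
$$\mathbb E\sum_{v\in\Pi}f(\Pi,v)=\int\mathbb Ef(\Pi+\delta_v,v)\,d\mu(v).$$
Apply it to $f(\Pi,v)=\mathbb E[s(v)\mid\Pi]$. For a fixed $P$, the Sherman–Morrison formula shows that adding $vv^\top$ to $\Sigma$ changes $s(v)$ to $s(v)/(1+s(v))$. Hence
$$k\ge\int\mathbb E^v\Big[\frac{s(v)}{1+s(v)}\Big]d\mu(v)\ge\frac\theta2\int{\Pr}^v[s(v)>\theta]\,d\mu(v). \tag{7}$$
The superscript $v$ means that the procedure runs on vectors with covariance $\Sigma+vv^\top$, while $s$ is still computed from $\Sigma$.

**Removing it again.** We claim that ${\Pr}^v[s(v)>\theta]\ge\frac12\Pr[s(v)>\theta]$. For non-adaptive rows the two probabilities are equal. For adaptive rows, fix $\Sigma$ and the seed, and split the event into the disjoint events
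$$s_{j-1}(v)\le\theta<s_j(v),\qquad j=1,\dots,k.$$
The $j$th event is determined by the answers to the first $j-1$ rows. On it, Lemma B.1(b) bounds their likelihood ratio below by $(1+1/n)^{-n/2}\ge\frac12$. Summing over $j$ proves the claim. With (7), we obtain
$$\int\Pr[s(v)>\theta]\,d\mu(v)\le A. \tag{8}$$

**Integrating over lengths.** Put $W(x)=(s(x)/\theta)^{1/4}$. Then $s(tx)>\theta$ exactly when $t>W(x)^{-2}$. Integrating out $t$ in (8) gives
$$\sqrt A\int\mathbb E\big(W(x)-\sqrt A\big)_+\,d\pi\le A.$$
Thus $\int\mathbb EW\,d\pi\le2\sqrt A$. The function $h(x)=\mathbb Es(x)^{1/4}$ lies in $\mathcal K$, because $s(x)\le x^\top\Sigma_0^{-1}x$ ensures integrability. It satisfies
$$h\ge\gamma,\qquad\int h\,d\pi\le4\sqrt k\,\theta^{-1/4}.$$

**Minimax.** The set $\mathcal K_\gamma=\{h\in\mathcal K:h\ge\gamma\}$ is convex. The probability measures on the sphere form a weak\* compact convex set, and $\int h\,d\pi$ is linear and continuous in each argument. By the minimax theorem (Sion, 1958),
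$$\inf_{h\in\mathcal K_\gamma}\max_xh(x)=\sup_\pi\inf_{h\in\mathcal K_\gamma}\int h\,d\pi\le4\sqrt k\,\theta^{-1/4}.$$
Now apply (6). □

## C PROOFS OF THEOREMS 3.2 AND 3.5

Fix a $\kappa$-robust wrapper. By Lemma 3.1, $\kappa\ge b$. This settles $p=1$, so assume $p\ge2$.

Choose a unit vector $u$ and a functional $u^*$ of norm one with $u^*(u)=1$. Let $Y=\ker u^*$. The projection $x\mapsto x-u^*(x)u$ onto $Y$ has norm at most 2. Composing an embedding of $Y$ with it and appending $u^*$ shows
$$\lambda(X)\le\big(1+\sqrt{2\lambda(Y)}\big)^2\le6\lambda(Y). \tag{9}$$

**The instance.** Set
$$n=\min\{\lceil2^{16}\kappa/b\rceil,\lceil1/b\rceil\}\ge3,\qquad a=nb\le\min\{2^{17}\kappa,2\}.$$
If $n=\lceil1/b\rceil$, partition all clients into $n$ groups of size at most $B$. Otherwise form $n$ groups of size exactly $B$, and let the remaining clients upload $0$. Each member of group $i$ uploads $u+z_i$, with $z_i\in Y$. Since $u$ is fixed, the wrapper is a procedure in the sense of Appendix B. Let $\beta_i$ be the total weight it gives to group $i$.

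**Lemma C.1.** *There is $R=\mathcal O(\min\{\kappa,\sqrt\kappa\}/b)$ such that $\Pr[s(y)>1]\ge\frac12$ for every admissible $\Sigma$ and every $y\in Y$ with $\|y\|=R$.*

*Proof.* Let $e_i=\hat g-\bar g$, where $\mathcal H$ is the complement of group $i$. Neither $\bar g$ nor $V$ involves $z_i$.

**The error is small.** We have $V\le\frac4{|\mathcal H|}\sum_{\mathcal H}\|g_m\|^2$ and $|\mathcal H|\ge2M/3$. At most $aM$ uploads are nonzero, so $\mathbb E[V\mid\Sigma]\le6a(1+\sigma(\Sigma))^2$. Robustness and admissibility give
$$\mathbb E\|e_i\|\le\varepsilon\triangleq8\sqrt{\kappa a}. \tag{10}$$
The same bound holds when $z_i$ is given any mean $y$.

**The groups receive weight.** We claim that
$$\Pr\Big[\sum_i|\beta_i|\ge a/4\Big]\ge7/8. \tag{11}$$
If the groups cover all clients, then $\sum_i\beta_i=1\ge a/4$. Otherwise $a\ge2^{16}\kappa$, and
$$u^*(e_1)=\sum_i\beta_i-\frac{(n-1)B}{M-B},\qquad\frac{(n-1)B}{M-B}\ge\frac a2.$$
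By (10) and Markov's inequality, $\sum_i\beta_i<a/4$ has probability at most $32\sqrt{\kappa/a}\le1/8$.

**A hidden shift causes error.** Condition on $\Sigma$, the seed and the answers. This fixes the weights. By Lemma B.1(a), giving $z_i$ mean $y$ translates the conditional law of $e_i$ by $\beta_i(y-Qy)$. The conditional expectations of $\|e_i\|$ in the two experiments therefore sum to at least $|\beta_i|\,\|y-Qy\|$. Applying (10) in both experiments gives
$$\mathbb E\big[\min\{1,\Lambda_{i,y}\}\,|\beta_i|\,\|y-Qy\|\big]\le2\varepsilon.$$
At least one of $\Lambda_{i,y}$ and $\Lambda_{i,-y}$ is at least $e^{-s(y)/2}$. Add the inequalities for $y$ and $-y$, and sum over $i$:
$$\mathbb E\Big[e^{-s(y)/2}\,\|y-Qy\|\sum_i|\beta_i|\Big]\le4n\varepsilon. \tag{12}$$

Take $\|y\|=R\triangleq32+256\varepsilon/b$, and suppose that $\Pr[s(y)\le1]>\frac12$. Admissibility gives $\Pr[\sigma(\Sigma)\le16]\ge7/8$. These two events and the event in (11) hold together with probability at least $1/4$. On their intersection, $\|y-Qy\|\ge R-16\ge R/2$, so the integrand in (12) is at least $Ra/16$. Hence $Ra/64\le4n\varepsilon$. This says $R\le256\varepsilon/b$, a contradiction.

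Finally, $\varepsilon=\mathcal O(\min\{\kappa,\sqrt\kappa\})$ and $\min\{\kappa,\sqrt\kappa\}\ge b$, which gives the bound on $R$. □

**Proof of the lower bound in Theorem 3.2.** Since $s$ is quadratic, Lemma C.1 verifies the hypothesis of Lemma B.2 with $\gamma=\frac12R^{-1/2}$. For a non-adaptive wrapper, (9) then gives $\lambda(X)\le384kR$. Therefore
$$\min\{\kappa,\sqrt\kappa\}=\Omega\big(b\,\lambda(X)/k\big).$$
Together with $\kappa\ge b$, this is (2). For an adaptive wrapper, $k$ is multiplied by $\sqrt n\le\sqrt{2/b}$. □

**Proof of Theorem 3.5.** Take $Y=X$ and $n=1$, and rescale the two thresholds to $24$ and $24D$. For admissible $\Sigma$, we have $\Pr[\|z_1\|>24]\le1/12$. Let $\|y\|=48D$. The algorithm accepts $z_1$ with probability at least $7/12$. It accepts $z_1\pm y$, with a uniform random sign, with probability at most $5/12$.

The likelihood ratio of the second experiment is $\frac12(\Lambda_{1,y}+\Lambda_{1,-y})\ge e^{-s(y)/2}$. Thus
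$$\tfrac16\le\mathbb E\big[1-e^{-s(y)/2}\big]\le\mathbb Es(y)^{1/4}.$$
Apply Lemma B.2 with $\gamma=1/(6\sqrt{48D})$. □

## D PROOF OF THEOREM 3.6

We first record a standard way to bound the distortion from below.

**Lemma D.1.** *Let $x,y$ be random vectors with $\|x\|\le1$ and $\|y\|\ge\rho$. Suppose every functional $\xi$ satisfies*
$$\mathbb E\xi(y)^2\le\mathbb E\xi(x)^2,\qquad \mathbb E\xi(x)^4\le A\,(\mathbb E\xi(x)^2)^2.$$
*Then $\lambda(X)\ge\rho/A^{3/2}$.*

*Proof.* Hölder's inequality gives $\mathbb EW^2\le(\mathbb E|W|^{1/2})^{4/7}(\mathbb EW^4)^{3/7}$ for any random variable $W$. Hence
$$\mathbb E|\xi(y)|^{1/2}\le(\mathbb E\xi(x)^2)^{1/4}\le A^{3/4}\,\mathbb E|\xi(x)|^{1/2}.$$
Summing over the functionals in (1) gives $\rho^{1/2}\le A^{3/4}C^{1/2}$. □

**The norm.** Let $\mathcal E\subset\{\pm p^{-1/2}\}^p$ be a symmetric set of size $p^{\mathcal O(1)}$ that supports a distribution with four-wise independent uniform signs. Define
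$$K=\operatorname{conv}\mathcal E+\{v:\|v\|_2\le r^{-1/2},\ \|v\|_\infty\le1/r\}.$$
Let $|\cdot|_K$ be the norm with unit ball $K$, and set $\|x\|=\max\{|x|_K,\sqrt p\,\|x\|_\infty\}$.

Points of $K$ have Euclidean norm at most $2$ and entries at most $2/r$ in absolute value. Also, $K$ contains the Euclidean ball of radius $1/r$. Hence
$$\tfrac12\|x\|_2\le|x|_K\le r\|x\|_2,\qquad|x|_K\le\|x\|\le\frac{2\sqrt p}r|x|_K. \tag{13}$$

Apply Lemma D.1 with the four-wise independent $x\in\mathcal E$, a uniformly random coordinate vector $y$, $\rho=\sqrt p$ and $A=3$. It gives $\lambda(X)\ge\sqrt p/6$. By John's theorem, every norm on $\mathbb R^p$ is within a factor $\sqrt p$ of a Euclidean one, so (6) gives $\lambda(X)\le\sqrt p$. By (13), it remains to construct an $\mathcal O(1)$-estimator for $|\cdot|_K$.

**A membership test.** Let $\mathcal A$ be the set of averages of $r$ elements of $\mathcal E$, so $|\mathcal A|\le p^{\mathcal O(r)}$. Every point of $\operatorname{conv}\mathcal E$ is within Euclidean distance $r^{-1/2}$ of $\mathcal A$. This is Maurey's argument: an average of $r$ independent unit vectors with that mean has mean squared error at most $1/r$.

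Let $P_0,P_1,P_2$ be independent matrices with $k'=\lceil C_0r\log p\rceil$ rows and independent $\mathcal N(0,1/k')$ entries, where $C_0$ is a large constant. Given $P_1x$ and $P_2x$, choose $\hat v\in\mathcal A$ minimizing $\|P_1(x-v)\|_2$, and put $w=x-\hat v$. Accept if
$$\|P_1w\|_2\le4/\sqrt r\quad\text{and}\quad\|P_2^\top P_2w\|_\infty\le11/r.$$

For each fixed $x$, the following hold with probability at least $1-p^{-20}$:

- $P_1$ preserves $\|x-v\|_2$ within a factor 2 for every $v\in\mathcal A$. Each $v$ fails with probability at most $2e^{-\Omega(k')}$.
- $\|P_2^\top P_2w-w\|_\infty\le\|w\|_2/\sqrt r$. Here $w$ is independent of $P_2$, so Bernstein's inequality bounds the failure probability of each coordinate by $2e^{-\Omega(k'/r)}$.

Assume both. The first acceptance condition then implies $\|w\|_2\le8/\sqrt r$, and hence $\|P_2^\top P_2w-w\|_\infty\le8/r$. If $x\in K$, then $x$ is within $2/\sqrt r$ of $\mathcal A$ and $\|w\|_\infty\le3/r$, so the test accepts. If the test accepts, then $\|w\|_\infty\le19/r$ and $\|w\|_2\le8/\sqrt r$, so $x\in19K$.

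**The estimator.** Let $E=\|P_0x\|_2$, and output $0$ if $E=0$. Otherwise test $x/t$ for $t=2^jE/4$, where $0\le j\le\lceil\log_2(8r)\rceil$. Let $\hat t$ be the smallest accepted $t$, or the largest $t$ if none is accepted.

Fix $x\ne0$. With probability at least $1-p^{-10}$, the value $E$ is within a factor 2 of $\|x\|_2$ and all the tests behave as above. By (13), the tested values then bracket $|x|_K$, so
$$|x|_K/19\le\hat t\le2|x|_K.$$
On the remaining event, $\hat t/|x|_K$ is within a factor $\mathcal O(r)$ of $E/\|x\|_2$, whose moments of orders $8$ and $-8$ are bounded. By Cauchy–Schwarz, this event contributes $\mathcal O(r^4p^{-5})=\mathcal O(1)$ to $\mathbb E(\hat t/|x|_K)^{\pm4}$. A constant multiple of $\hat t$ is the required estimator, and Lemma 3.1 gives the bound on $\kappa_k$.

**Bits.** In a distance sketch, two parties with shared randomness hold $x'$ and $x''$. A referee decides from their messages whether $x=x'-x''$ has $\|x\|\le1$ or $\|x\|>D$. The parties first send a standard $\mathcal O(1)$-bit Euclidean sketch (see AKR), which separates $\|x\|_2\le2$ from $\|x\|_2\ge4$ with probability $0.99$. They also send the entries of their $P_1$ and $P_2$ sketches modulo 20, rounded to precision $p^{-\mathcal O(1)}$.

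If $\|x\|_2\le4$, then with high probability all entries of $P_1x$ and $P_2x$ lie in $[-8,8]$, and the referee recovers them to that precision. The referee accepts if both the Euclidean test and the membership test pass, with the thresholds 4 and 11 raised by a constant to absorb rounding. This uses $\mathcal O(r\log^2p)$ bits, and (13) gives $D=\mathcal O(\sqrt p/r)$. □

## E EXAMPLES IN DETAIL

**Upper bounds.** For $1\le q\le2$, a functional $\xi$ with independent symmetric $q$-stable entries has $\mathbb E|\xi(x)|^{1/2}$ proportional to $\|x\|_q^{1/2}$. So $\lambda=1$ by (6). The other upper bounds in Table 1 follow by comparison with the Euclidean or Frobenius norm.

**Lower bounds.** We apply Lemma D.1.

- For $2<q\le\infty$, let $x$ be $p^{-1/q}$ times a random sign vector, and let $y$ be $p^{1/2-1/q}$ times a random coordinate vector. Here $A=3$.
- The spectral norm restricts to $\ell_\infty^d$ on diagonal matrices.
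- For the nuclear norm, let $x=uv^\top/d$ for independent sign vectors $u,v$, and let $y$ be a random signed permutation matrix divided by $\sqrt d$. Both have covariance $d^{-2}I$. Their nuclear norms are $1$ and $\sqrt d$, and two applications of Khintchine's inequality give $A=9$.

**Rows needed for $\ell_\infty$.** Let $f_1,\dots,f_p$ be the coordinate vectors. In Lemma C.1, take $u=f_p$ and let $Y$ be spanned by the others. The covariance $\Sigma=I/(C_1\log p)$ is admissible for a large constant $C_1$. For every realized $P$,
$$\sum_{j<p}s(f_j)\le C_1k\log p.$$
Lemma C.1 gives $\mathbb Es(f_j)\ge1/(2R^2)$ for each $j$. If $\kappa=\mathcal O(b)$, then $R=\mathcal O(1)$, and so $k=\Omega(p/\log p)$. □
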